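\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}

\title{The guarantees of proportional multicalibration in one line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A risk score should mean the same thing in every patient group.
La Cava, Lett and Wan introduced \emph{proportional multicalibration} for this purpose, and their main result is that it controls both multicalibration and differential calibration.
Their proof solves for the outcome rate and then argues separately for each conclusion.
We read both conclusions from one chain of inequalities, with no inversion and no case analysis.
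The chain also improves the multicalibration constant from $\alpha/(1-\alpha)$ to $\alpha$, after which both constants are optimal.
The differential bound concerns the individuals on whom calibration is assumed. The original proof makes this restriction tacitly, and we show that the bound is false without it.
As a supplement, we reprove the accompanying learning guarantee with a better dependence on the smallest outcome rate.
\end{abstract}

\paragraph*{Data and Code Availability}
The results are mathematical and rely on no data or software.

\paragraph*{Institutional Review Board (IRB)}
No human subjects or patient records are involved.

\section{Introduction}

Hospitals use risk scores to decide who receives scarce care.
When one score corresponds to different levels of need in different groups, those decisions can be inequitable \citep{obermeyer}.
\emph{Multicalibration} (MC) addresses this by limiting the absolute gap between the score and the outcome rate in each of many groups \citep{hkrr}.
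A small absolute gap, however, may be a large fraction of a small rate.

For this reason, \citet{lacava} introduced \emph{proportional multicalibration} (PMC), which limits the gap relative to the outcome rate.
They also introduced \emph{differential calibration} (DC), which limits the ratio between the outcome rates of two groups with the same score.
Their main result, stated as two theorems in their Section~3, is that $\alpha$-PMC implies $\frac{\alpha}{1-\alpha}$-MC and $\ln\frac{1+\alpha}{1-\alpha}$-DC.

Here we prove a sharper form of that result by a shorter argument.
If two groups have outcome rates $p$ and $q$ at score $r$, and both satisfy the PMC inequality, then
\[
p-\alpha \;\le\; (1-\alpha)p \;\le\; r \;\le\; (1+\alpha)q \;\le\; q+\alpha .
\]
The three middle terms give DC.
Taking the two groups to be the same, the two ends give $\alpha$-MC.

Section~\ref{s:defs} fixes the definitions, and Section~\ref{s:pmc} states the theorem and compares the two proofs.
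Finally, Section~\ref{s:learn} revisits the cost of learning a proportionally multicalibrated model.
The main theorem does not depend on that section.

\section{Multicalibration and Sufficiency}
\label{s:defs}

\subsection{Preliminaries}

Features $x\in\X$ and an outcome $y\in\{0,1\}$ are drawn from a distribution $D$, and $p^*(x)=\E[y\mid x]$.
A model is a function $R:\X\to[0,1]$, and $\C\subseteq 2^{\X}$ is a collection of groups.
The \emph{outcome rate} of a group $S$ at score $r$ is
\[
p_S(r)=\E[\,y\mid R=r,\ x\in S\,]\in[0,1].
\]
Conditions on outcome rates are imposed wherever the rates are defined.
For a model with finitely many scores, this means that the conditioning event has positive probability.
In general one fixes versions of the conditional expectations; our proof treats one $r$ at a time.
We measure groups by probability, although Theorem~\ref{thm:main} and its proof are unchanged if one counts individuals.
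Proofs are collected in Appendices~\ref{s:proofs} and~\ref{s:extra}.

\subsection{Multicalibration}

\begin{definition}[$\alpha$-MC; \citealp{hkrr}]
\label{def:MC}
For $\alpha>0$, a model $R$ satisfies $\alpha$-MC on $\C$ if every $S\in\C$ has a subset $S'$ with $P_D(S')\ge(1-\alpha)P_D(S)$ and
\[
|p_{S'}(r)-r|\le\alpha \quad\text{for all } r.
\]
\end{definition}

We call $S'$ a \emph{witness} for $S$.
Both conditions on a witness weaken as $\alpha$ grows.

\subsection{Differential Calibration}

Sufficiency asks that all groups have the same outcome rate at each score \citep{barocas}.
DC relaxes equality to a bounded ratio, in the manner of differential fairness \citep{foulds}.

\begin{definition}[$\eps$-DC; \citealp{lacava}]
\label{def:DC}
A model $R$ satisfies $\eps$-DC on $\C$ if, for every ordered pair $S_1,S_2\in\C$,
\[
p_{S_1}(r)\le e^{\eps}\,p_{S_2}(r) \quad\text{for all } r.
\]
\end{definition}

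Since both orders are included, this is the original condition $e^{-\eps}\le p_{S_1}(r)/p_{S_2}(r)\le e^{\eps}$ with the denominator cleared.
In this form it also makes sense when both rates vanish.

\section{Proportional Multicalibration}
\label{s:pmc}

\begin{definition}[$\alpha$-PMC; \citealp{lacava}]
\label{def:PMC}
A model $R$ satisfies $\alpha$-PMC on $\C$ if every $S\in\C$ has a subset $S'$, again called a witness, with $P_D(S')\ge(1-\alpha)P_D(S)$ and
\[
|p_{S'}(r)-r|\le\alpha\,p_{S'}(r) \quad\text{for all } r.
\]
\end{definition}

\newcommand{\mainstatement}{%
Let $0<\alpha<1$, and let $R$ satisfy $\alpha$-PMC on $\C$ with witnesses $\C'=\{S':S\in\C\}$. Then:
\begin{enumerate}
\item[(a)] $R$ satisfies $\ln\frac{1+\alpha}{1-\alpha}$-DC on $\C'$, and so on $\C$ when each group is its own witness;
\item[(b)] $R$ satisfies $\alpha$-MC on $\C$, and so also $\frac{\alpha}{1-\alpha}$-MC.
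\end{enumerate}}

\begin{theorem}
\label{thm:main}
\mainstatement
\end{theorem}

Neither $\ln\frac{1+\alpha}{1-\alpha}$ in (a) nor $\alpha$ in (b) can be lowered (Proposition~\ref{prop:sharp}).

\paragraph{Comparison to the original proof for Differential Calibration}
\citet{lacava} first invert the PMC inequality to get $r/(1+\alpha)\le p\le r/(1-\alpha)$.
They then divide one endpoint by the other and cancel $r$.
We leave the hypothesis as a bound on $r$, the quantity that the two groups share.
Part (a) is then a single use of transitivity, valid also at $r=0$.

The original statement names $\C$ where (a) names $\C'$.
Its proof applies the PMC inequality to whole groups, so it treats the case $S'=S$, which (a) includes.
With arbitrary witnesses, no finite DC bound holds on $\C$, because PMC says nothing about the individuals left out (Proposition~\ref{prop:witness}).

\paragraph{Comparison to the original proof for Multicalibration}
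From the same inverted bounds, the original proof separates the cases $p>r$ and $p<r$, estimates each error using $r\le1$, and takes the larger estimate.
We use $p\le1$ instead.
This removes all of those steps, and with them the factor $1/(1-\alpha)$.

\subsection{Learning proportionally multicalibrated predictors}
\label{s:learn}

A \emph{category} is a set $T=\{x\in S:R(x)\in I\}$, where $S\in\C$ and $I$ is a bin of scores.
For a category, write
\[
\bar y=\E[y\mid x\in T],\qquad \bar r=\E[R\mid x\in T],\qquad \Delta=|\bar y-\bar r|.
\]
Divide $[0,1]$ into $1/\lambda$ bins of equal width.
Then \emph{$(\alpha,\lambda)$-PMC} means that $\Delta\le\alpha\bar y$ whenever $P_D(R\in I\mid x\in S)\ge\alpha\lambda$.

Suppose that $\C$ is finite and that $P_D(S)\ge\gamma>0$ for all $S\in\C$.
Given a floor $\rho\in(0,1]$, the PMCBoost algorithm of \citet{lacava} achieves
\begin{equation}
\label{eq:goal}
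\Delta\le\alpha\max(\bar y,\rho)
\end{equation}
on those categories in $O(|\C|/(\alpha^3\lambda^2\rho^2\gamma))$ steps.
This is $(\alpha,\lambda)$-PMC under their assumption that the rates $\bar y$ exceed $\rho$, an assumption needed for the model that is returned.
A step inspects one category and possibly updates it.
As in their proof, we take the means to be exact; $D$ may be an empirical distribution.

We reach \eqref{eq:goal} by moving scores along the grid $g_k=(1+\alpha)^{-k}$, $k\ge0$.
In this section $0<\alpha\le\frac12$, since a run with $\alpha=\frac12$ also meets any larger tolerance.

\begin{quote}
\textbf{Algorithm 1.}
The inputs are a model $R$ with values on the grid, a finite set of bins, and a mass $m>0$.
While some category $T$ with $P_D(T)\ge m$ violates \eqref{eq:goal}, move every score in $T$ by one grid point: up if $\bar y>\bar r$, and down otherwise.
A score equal to $1$ stays in place during an upward move.
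\end{quote}

\begin{proposition}
\label{prop:binned}
Given any model $R_0$, round $\max(R_0,\rho)$ up to the grid.
Run Algorithm~1 with bins of width $\lambda$ and $m=\alpha\lambda\gamma$.
It stops within
\[
O\!\left(\frac{|\C|\ln(e/\rho)}{\alpha^3\lambda^2\rho\,\gamma}\right)
\]
steps, and \eqref{eq:goal} then holds whenever $P_D(R\in I\mid x\in S)\ge\alpha\lambda$.
\end{proposition}

This implies the original bound, because $\ln(e/\rho)\le1/\rho$.

Theorem~\ref{thm:main} conditions on exact scores rather than bins.
The same algorithm handles exact scores directly.
If it starts from a model that is calibrated on the whole population, or from the constant $1$, the dependence on $1/\rho$ is only polylogarithmic.

\begin{proposition}
\label{prop:exact}
Suppose that $\E[y\mid R_0]\le R_0$, and let $K=\lceil\ln\frac1{\alpha\rho}\,/\ln(1+\alpha)\rceil$.
Round $R_0$ up to $\{g_0,\dots,g_K\}$.
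Run Algorithm~1 with bins $\{g_0\},\dots,\{g_K\}$ and $m=\alpha\gamma/(K+1)$.
It stops after at most
\[
\frac{3K(K+1)}{\alpha^2\gamma}=O\!\left(\frac{\ln^2(1/(\alpha\rho))}{\alpha^4\gamma}\right)
\]
updates.
Every $S\in\C$ then has a subset $S'$ with $P_D(S')\ge(1-\alpha)P_D(S)$ and
$|p_{S'}(r)-r|\le\alpha\max(p_{S'}(r),\rho)$ for all $r$.
In particular, the output satisfies $\alpha$-PMC if these rates are at least $\rho$.
\end{proposition}

\section{Discussion and Conclusion}

Read as a bound on the score, PMC yields DC by transitivity and MC by the fact that a probability is at most one.
The original proof was already elementary, so the saving is modest, and most of it falls in the MC half.
It does have a practical consequence: a user who wants $\alpha$-MC from a PMC procedure need not tighten the tolerance.

The learning results have two limitations.
They count operations on exact means and do not address sampling error.
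Also, unlike PMCBoost, Algorithm~1 does not promise that each update lowers the squared error.
Whether its smaller worst-case bound helps on clinical data remains to be tested.

\appendix
\section{Appendix}

This appendix covers earlier work, the proofs, and two examples that mark the limits of Theorem~\ref{thm:main}.
No proof relies on an outside result.

\subsection{Related Work}

\paragraph{Definitions of Fairness}
PMC, DC, and the implications from PMC to MC and DC are due to \citet{lacava}.
Theirs is the only earlier proof of these implications that we know, and our part (a) rearranges the same two inequalities that they use.
Relative calibration error also appears in distribution learning \citep{haghtalab}, and \citet{gopalan} adapt multicalibration to ratios of probabilities.

\paragraph{Approaches to Fairness}
Repeatedly repairing a miscalibrated category is the method of \citet{hkrr}.
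Progress is usually measured by squared error, as in \citet{lacava} and \citet{globus}.
That argument can be put very briefly: adding $\bar y-\bar r$ to the scores in $T$ lowers $\E(y-R)^2\in[0,1]$ by $P_D(T)\Delta^2$, and clipping to $[0,1]$ cannot raise it.
Our proof of Proposition~\ref{prop:binned} is not shorter than this; its advantage is the bound.

The geometric grid appears in the appendix of \citet{lacava}.
The potentials $F_k$ below are, up to sign and a term independent of $R$, the expected elementary scores of \citet{schervish}; see also \citet{ehm} and \citet{kleinberg}.
\citet{noarov} use general consistent scores as potentials for multicalibration.
What we add is the use of the bound $F_k\le t_k$ on a geometric grid, which offsets the smaller progress made at low scores.

\subsection{Proofs for Theorems in the Main Text}
\label{s:proofs}

\paragraph{Theorem~\ref{thm:main}}
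{\itshape\mainstatement}

\begin{proof}
Let $p$ and $q$ be the outcome rates of two witnesses, possibly the same one, at a score $r$. Then
\[
p-\alpha \;\le\; (1-\alpha)p \;\le\; r \;\le\; (1+\alpha)q \;\le\; q+\alpha ,
\]
where the inner inequalities are Definition~\ref{def:PMC} and the outer ones are $p,q\le1$.
The middle terms give $p\le\frac{1+\alpha}{1-\alpha}\,q$, which is (a).
Taking the same witness twice gives $|p-r|\le\alpha$, which is (b) with unchanged witnesses.
\end{proof}

\paragraph{Notation for the learning bounds}
For $k\ge1$, let $t_k=(1+\alpha/2)g_k$ be the midpoint of $g_k$ and $g_{k-1}$, and put
\[
F_k=\E\big[(t_k-y)\,\mathbf 1\{R<t_k\}\big],\qquad\text{so that}\qquad -1\le F_k\le t_k .
\]
Let $s=1$ for an upward update and $s=-1$ for a downward one.
When an individual's score crosses $t_k$, the integrand of $F_k$ changes by $s(y-t_k)$, and the other integrands do not change.

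\begin{proof}[Proof of Proposition~\ref{prop:binned}]
Let $\Phi=\sum_{k\ge1}F_k$; at any time only finitely many terms are nonzero.
We always have $\Phi\le\sum_k t_k\le2/\alpha$.
At the start $R\ge\rho$, so $F_k=0$ unless $g_k\ge\rho$.
Since $\ln(1+\alpha)\ge\alpha/2$, the initial value of $\Phi$ is at least $-(2/\alpha)\ln(1/\rho)$.

Consider an update on $T$.
A score $R$ that moves crosses a midpoint within $\alpha R/2$ of it, so the integrand of $\Phi$ changes by at least $s(y-R)-\alpha R/2$.
This also holds for a score held at $1$, where the change is zero and the bound is negative.
Because \eqref{eq:goal} fails on $T$, we have $\alpha\bar r\le\alpha\bar y+\alpha\Delta\le\frac32\Delta$.
Hence $\Phi$ rises by at least
\[
P_D(T)\,(\Delta-\alpha\bar r/2)\;\ge\; m\Delta/4\;\ge\; m\alpha\rho/4 .
\]
There are therefore at most $8\ln(e/\rho)/(\alpha^2\rho m)$ updates.
Each search for a violation, including the last, takes at most $|\C|/\lambda$ steps.
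Every category with $P_D(R\in I\mid x\in S)\ge\alpha\lambda$ has mass at least $m$, so it satisfies \eqref{eq:goal} at the end.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
A downward update requires $\bar r\ge\Delta>\alpha\rho\ge g_K$, and an upward one requires $\bar r<1$.
So the scores remain in $\{g_0,\dots,g_K\}$, and each update carries all of $T$ across a single $t_k$ with $1\le k\le K$.

If $T$ moves up, then $g_k<(1-\alpha)\bar y$, so $\bar y>g_{k-1}$.
If it moves down, then $g_{k-1}>(1+\alpha)\bar y$, so $\bar y<g_k$.
Either way, $F_k$ rises by $P_D(T)\,s(\bar y-t_k)\ge m\alpha g_k/2$.

Initially $F_k\ge0$, because the event $\{R<t_k\}$ is determined by $R_0$, and on it $\E[y\mid R_0]\le R_0<t_k$.
Since $F_k\le t_k\le\frac32g_k$, the midpoint $t_k$ is crossed by at most $3/(\alpha m)$ updates.
Summing over $k$ gives the stated bound.

At the end, form $S'$ by deleting from $S$ its categories of mass less than $m$.
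This removes mass at most $(K+1)m=\alpha\gamma\le\alpha P_D(S)$, and each remaining category satisfies \eqref{eq:goal}.
\end{proof}

\subsection{Additional Theorems}
\label{s:extra}

\subsubsection{Both constants are optimal}

\begin{proposition}
\label{prop:sharp}
For each $0<\alpha<1$ there is a model that satisfies $\alpha$-PMC with every group as its own witness, but satisfies neither $\beta$-MC for any $\beta<\alpha$ nor $\eps$-DC for any $\eps<\ln\frac{1+\alpha}{1-\alpha}$.
\end{proposition}

\begin{proof}
Take two equally likely individuals, each forming a group, with $p^*=1$ and $p^*=\frac{1-\alpha}{1+\alpha}$.
Give both the score $1-\alpha$.
The PMC inequality holds with equality for each.
The first group has absolute error $\alpha$, and its only possible witness is itself.
The ratio of the two rates is $\frac{1+\alpha}{1-\alpha}$.
\end{proof}

\subsubsection{Differential calibration does not extend beyond the witnesses}

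\begin{proposition}
\label{prop:witness}
For all $0<\alpha<1$ and $\eps>0$, some model satisfies $\alpha$-PMC on a collection $\C$ but does not satisfy $\eps$-DC on $\C$.
\end{proposition}

\begin{proof}
Let $\C$ consist of two disjoint groups, each with $n\ge1/\alpha$ individuals, under the uniform distribution.
In each group, let $n-1$ individuals have $R=p^*=1$; they form a witness.
Give the two remaining individuals the score $\frac12$, with $p^*=\frac12$ in the first group and $p^*=\frac14e^{-\eps}$ in the second.
At score $\frac12$, the outcome rates of the two groups have ratio $2e^{\eps}$.
\end{proof}

\end{document}
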